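# A short proof of Fisher's theorem on the Lagrangian problem for one-machine scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the main theorem of Fisher's paper on the one-machine tardiness problem. The theorem concerns a Lagrangian problem in which $n$ jobs with total processing time $T$ receive integer start times, subject to time windows and to precedence constraints with at most one successor per job. It states that a dynamic programming algorithm solves this problem in $O(nT)$ steps, for arbitrary multipliers and arbitrary start time costs. The proof writes one inequality for each job and adds them. The sum is a lower bound on the cost of every feasible schedule, and it holds with equality for the schedule which the algorithm returns. No partial scheduling problems are introduced and no earlier result is used.

## 1. Introduction

In the one-machine tardiness problem, $n$ jobs with integer processing times and due dates are to be sequenced so that total tardiness is least. Fisher [4] obtained lower bounds for this problem by pricing the use of the machine in each period. The resulting Lagrangian problem allows jobs to overlap, but retains time windows and some of the precedence relations of Emmons [3], with at most one successor for each job. His main theorem (Theorem 3.4 of [4], together with the operation count preceding it) is that a certain recursion solves this problem in a number of steps proportional to $n^2\bar p$, where $\bar p$ is the average processing time.

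The recursion is an instance of dynamic programming on a tree. Related recursions for scheduling are given by Chen, Chu and Proth [2] and by Sourd [9]. Möhring et al. [7] survey the problem with general precedence constraints, which can be solved by a minimum cut computation. We know of three kinds of proof for recursions of this type.

The first identifies each table entry with the optimal value of a problem on a subtree. Fisher shows that unrelated subtrees are disjoint, proves the identification by induction, treats the backward pass by a second induction, and then assembles the components of the forest. Kolmogorov, Pock and Rolínek [5, Proposition 1] give a more compact proof of this kind, again with one argument for the tables and another for the backward pass. The second kind eliminates one variable at a time, as in Bertelè and Brioschi [1]. It introduces a sequence of reduced problems and shows inductively that their values agree and that an optimal solution of each extends to the one before. The third kind uses duality. Martin, Rardin and Campbell [6] represent the recursion as a flow problem in a hypergraph. Wainwright, Jaakkola and Willsky [10] and Ruozzi and Tatikonda [8] rewrite the objective by adding and subtracting messages, and work with consistency conditions satisfied when messages have been passed in both directions.

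Our proof is closest to the third kind. The idea of adding terms which cancel is taken from that work (see in particular equation (27) of [8]) and from the classical use of node potentials to certify a shortest path. Neither this idea nor the algorithm is new, and so short an application of the idea may have been noticed elsewhere. Our point is that Fisher's one-directional tables already suffice, and that a single addition then proves both the optimal value and the optimality of the schedule. We need no subtree problems, reduced problems, linear program or consistency conditions, and no induction hypothesis about optimality. Ties and disconnected precedence graphs require no separate treatment.

Section 2 states the Lagrangian problem. Section 3 gives the algorithm, its operation count and the proof. Section 4 contains three observations which are not needed for the proof.

## 2. The Lagrangian problem

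Let $p_1,\dots,p_n$ be positive integer processing times and let $T=\sum_i p_i=n\bar p$. A strict partial order on the jobs is given, and $\beta_i$ and $\alpha_i$ denote the sets of jobs which precede and follow job $i$. The earliest and latest start times of job $i$ are

$$a_i=\sum_{j\in\beta_i}p_j,\qquad b_i=T-p_i-\sum_{j\in\alpha_i}p_j .$$

For each job $i$ at most one member of $\alpha_i$ is retained as its successor, and we denote it by $\sigma(i)$. If none is retained we set $\sigma(i)=n+1$, where $n+1$ is a dummy index with $a_{n+1}=T$ and fixed start time $x_{n+1}=T$. As in [4], these data are given and the jobs are indexed so that $\sigma(i)>i$. Let $B_j=\{i:\sigma(i)=j\}$ for $j=1,\dots,n+1$.

We use only the following properties of the windows:

$$0\le a_i\le b_i\le T-p_i,\qquad a_i+p_i\le a_{\sigma(i)}. \tag{2.1}$$

The first holds because $\beta_i$, $\{i\}$ and $\alpha_i$ are disjoint. The second follows from the first if $\sigma(i)=n+1$, and otherwise from $\beta_i\cup\{i\}\subseteq\beta_{\sigma(i)}$.

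The start times which allow job $i$ to finish by time $t$ form the set

$$W_i(t)=\{s \text{ integer}: a_i\le s\le b_i,\ s+p_i\le t\},$$

and the feasible region is

$$X=\{(x_1,\dots,x_n): x_i\in W_i(x_{\sigma(i)}),\ i=1,\dots,n\}.$$

This is the set $X$ of [4], since the constraint $x_i+p_i\le T$ contributed by the dummy index is implied by $x_i\le b_i$.

Fix real multipliers $u=(u_1,\dots,u_T)$ and define

$$L_i(s)=h_i(s)+\sum_{t=s+1}^{s+p_i}u_t,\qquad L(x,u)=\sum_{i=1}^n L_i(x_i).$$

For the tardiness problem with due dates $d_i$ we have $h_i(s)=\max(s+p_i-d_i,0)$, but $h_i$ may be any real-valued function whose values are available in constant time. The Lagrangian problem is $\min_{x\in X}L(x,u)$. A step will mean an addition, subtraction or comparison.

## 3. Solution of the Lagrangian problem

**Algorithm for $\min_{x\in X}L(x,u)$**

*Step 1.* For $i=1,\dots,n$ compute

$$f_i(s)=L_i(s)+\sum_{k\in B_i}c_k(s),\qquad s=a_i,\dots,b_i, \tag{3.1}$$

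$$c_i(t)=\min_{s\in W_i(t)}f_i(s),\qquad t=a_i+p_i,\dots,T. \tag{3.2}$$

*Step 2.* Set $x^*_{n+1}=T$. For $i=n,\dots,1$ let $x_i^*$ be the smallest $s$ attaining the minimum in (3.2) for $t=x^*_{\sigma(i)}$.

These steps are well defined by (2.1). Each set $W_i(t)$ in (3.2) contains $a_i$. Each entry $c_k(s)$ in (3.1) has already been computed, because $k<i$ and $a_k+p_k\le a_i\le s\le T$. In step 2 we have $a_i+p_i\le a_{\sigma(i)}\le x^*_{\sigma(i)}\le T$. Thus all table entries are finite, and $x^*\in X$ by construction.

We next count the operations. Increasing $t$ by one adds at most the element $t-p_i$ to $W_i(t)$. Hence (3.2) is a running minimum, which may be started from $c_i(a_i+p_i-1)=\infty$ and computed by

$$c_i(t)=\begin{cases}\min\{c_i(t-1),\,f_i(t-p_i)\}, & t\le b_i+p_i,\\ c_i(t-1), & t>b_i+p_i.\end{cases} \tag{3.3}$$

The smallest minimizer at time $t$ is $t'-p_i$, where $t'\le t$ is the last time at which this running minimum strictly decreased. Formula (3.3) is Fisher's recursion, and his indicators $\gamma_i$ mark the strict decreases. The algorithm above is therefore his, and it returns the same $x^*$.

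Once the partial sums of $u$ have been formed, each $L_i(s)$ takes constant time. Job $i$ then requires $O((1+|B_i|)T)$ steps for (3.1), and $O(T)$ steps for (3.3) and for locating $t'$ in step 2. Since $\sum_i|B_i|\le n$, the total is $O(nT)$.

**Theorem 3.1** (Fisher [4]). *For the problem of Section 2, in which each job has at most one retained successor, and for any real $u$ and $h_1,\dots,h_n$, the algorithm finds in $O(nT)=O(n^2\bar p)$ steps a schedule $x^*\in X$ with*

$$L(x^*,u)=\min_{x\in X}L(x,u)=\sum_{k\in B_{n+1}}c_k(T).$$

**Proof.** Feasibility and the operation count were shown above. Let $x\in X$. Since $x_i\in W_i(x_{\sigma(i)})$, (3.1) and (3.2) give

$$c_i(x_{\sigma(i)})\le L_i(x_i)+\sum_{k\in B_i}c_k(x_{\sigma(k)}),\qquad i=1,\dots,n, \tag{3.4}$$

where we have written $x_i$ as $x_{\sigma(k)}$ for $k\in B_i$. Add these $n$ inequalities. For each job $k$ with $\sigma(k)\le n$, the finite term $c_k(x_{\sigma(k)})$ occurs once on the left and once on the right, and cancels. What remains is

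$$\sum_{k\in B_{n+1}}c_k(T)\le L(x,u). \tag{3.5}$$

For $x=x^*$, step 2 makes each inequality (3.4) an equality, so (3.5) is an equality too. ∎

To illustrate, let $n=4$, let jobs 1 and 2 have successor 3, and let jobs 3 and 4 have no successor. The inequalities (3.4) are

$$\begin{aligned}
c_1(x_3)&\le L_1(x_1),\\
c_2(x_3)&\le L_2(x_2),\\
c_3(T)&\le L_3(x_3)+c_1(x_3)+c_2(x_3),\\
c_4(T)&\le L_4(x_4),
\end{aligned}$$

and their sum is $c_3(T)+c_4(T)\le L(x,u)$.

Step 4 of the algorithm in [4] reports the optimal value as $c_n(T)$. This is correct when job $n$ is the only job without a successor. In general the sum in Theorem 3.1 is required, as Fisher's own proof shows. The schedule $x^*$ is not affected.

## 4. Further observations

Our first observation concerns other time windows. Suppose the integer windows satisfy only $0\le a_i\le b_i\le T-p_i$, and that $X$ is nonempty. For $i=1,\dots,n$ in turn, raise $a_i$ if necessary so that $a_i\ge a_k+p_k$ for all $k\in B_i$. This takes $O(n)$ steps and leaves $X$ unchanged. Since $X$ is nonempty, $a_i\le b_i$ still holds, so (2.1) is satisfied and Theorem 3.1 applies. This covers the nonempty sets $X_K$ at the nodes of Fisher's branch and bound tree, which arise from $X$ by narrowing windows.

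Second, the proof describes all optimal schedules. Equality holds in (3.5) exactly when it holds in every inequality (3.4). Hence $x\in X$ is optimal if and only if each $x_i$ minimizes $f_i$ over $W_i(x_{\sigma(i)})$. It follows that $x^*\le x$ for every optimal $x$. Otherwise let $i$ be the largest index with $x_i<x_i^*$. Then

$$x_i\in W_i(x^*_{\sigma(i)})\subseteq W_i(x_{\sigma(i)}),$$

so $x_i$ also minimizes $f_i$ over the smaller set, contrary to the choice of $x_i^*$.

Finally, the interpretation of the tables on which Fisher's proof rests (Lemma 3.2 of [4]) follows from the same addition. Fix $i$ and $t$ with $a_i+p_i\le t\le T$, and let $\hat B_i$ consist of $i$ and all jobs from which $i$ is reached by iterating $\sigma$. Add (3.4) over the jobs of $\hat B_i$ only, with $t$ in place of $x_{\sigma(i)}$. This gives $c_i(t)\le\sum_{j\in\hat B_i}L_j(x_j)$ for every feasible schedule of these jobs in which job $i$ finishes by time $t$. Equality holds for the schedule obtained by starting step 2 at job $i$ and time $t$. Thus $c_i(t)$ is the optimal value of this partial problem.
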